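# HOW IDEAL IS THE "IDEAL" PRECONDITIONED EIGENSOLVER? GLOBAL OPTIMIZATION WITH RANDOM PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knyazev proposed testing preconditioned eigensolvers on model problems with random preconditioners against two controls: the "ideal" preconditioned conjugate gradient (PCG) method, which is given the eigenvalue, and global optimization on the generalized Krylov subspace. We ask whether the two controls converge at the same rate.

We consider the largest eigenvalue $\mu_1$ of a pencil $B-\mu A$ with $A>0$, $B\ge0$, relative gap $\gamma$, and a preconditioner $T>0$ with $\kappa(TA)\le\kappa$. The size $n$ of the model problem grows, with $\operatorname{tr}(A^{-1}B)/\mu_1=o(\sqrt n)$. The initial vector keeps a nonvanishing component along the wanted eigenvector, while its remainder and the spectrum of $TA$ have positive limiting spectral densities. For every fixed step we find the exact limit of the squared distance from the eigenvector to the generalized Krylov subspace. It is a convolution of the PCG and Lanczos error curves, so global optimization has the effective condition number $\max\{\kappa,1/\gamma\}$. That of the "ideal" method is strictly larger and can be arbitrarily close to $\kappa/\gamma$.

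The cause is that $\eta=\|B^{1/2}(T-A^{-1})B^{1/2}\|/\mu_1$ is small for a suitably scaled random preconditioner. For general problems with bounds $\kappa\ge2$, $\gamma\le1/2$, and $0<\eta\le1$, we prove that the worst-case asymptotic number of steps per digit on the generalized Krylov subspace has the exact order
$$\frac1{\sqrt\gamma}+\sqrt\kappa\,\frac{\log(2/\eta)}{\log(1+\sqrt{\gamma/\eta})}.$$
A preconditioner composed of three Chebyshev iterations attains this order. If $\eta\le\gamma/100$, single-vector LOBPCG with this preconditioner attains it locally, given a shift that is accurate to order $\eta$.

**Key words.** symmetric eigenvalue problems, preconditioning, generalized Krylov subspace, conjugate gradient methods, random matrices

**AMS subject classifications.** 65F15, 65F08, 60B20

## 1. Introduction.

Let $A$ and $B$ be real symmetric $n$-by-$n$ matrices, with $A$ positive definite and $B$ positive semidefinite. We want the eigenvector $x_1$ for the largest of the eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$ of the pencil $B-\mu A$. A symmetric positive definite preconditioner $T$ is available. Throughout, the numbers $\kappa>1$ and $0<\gamma<1$ satisfy
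$$\kappa(TA)\le\kappa,\qquad \mu_2\le(1-\gamma)\mu_1, \tag{1.1}$$
where $\kappa(TA)$ is the ratio of the extreme eigenvalues of $TA$. Arithmetic is exact. We write
$$q(t)=\frac{\sqrt t-1}{\sqrt t+1}$$
and call $t$ the *effective condition number* of a method with the convergence factor $q(t)$.

In the paper [12] on the locally optimal block preconditioned conjugate gradient (LOBPCG) method, Knyazev uses two standards of optimality. The first is the "ideal" method PCGNULL, which solves $(\mu_1A-B)x=0$ by PCG with $\mu_1$ known. Its effective condition number is at most $\kappa/\gamma$. The second is GLOBALMIN, which maximizes the Rayleigh quotient over all polynomials of a given degree in the noncommuting matrices $TA$ and $TB$, applied to the initial vector. In his tests with random preconditioners, LOBPCG is close to both.

The first standard has since served as a definition of optimality [18] and its square-root rate as the goal of accelerated methods [15]; see [2] for the sharp theory without acceleration. The rate of the second on the model problems does not seem to have been determined. We therefore ask: *how fast is global optimization with a random preconditioner, and does the "ideal" method keep up with it?*

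The answer is that the two difficulties, $\kappa$ and $1/\gamma$, add rather than multiply, and that the "ideal" method can fall behind by an arbitrarily large factor. Here is the plan of the paper.

In section 2, we define the two controls. In section 3, we describe the model problems and our assumptions on their behavior as $n\to\infty$.

In section 4, we find the limiting error of the generalized Krylov subspace on these problems at every fixed step (Theorem 4.1).

In section 5, we compute the convergence factor of the "ideal" method on the same problems (Theorem 5.1). The two factors nearly coincide for the parameters displayed in [12]. They separate when $\kappa$ and $1/\gamma$ are large and comparable.

In section 6, we isolate a deterministic property behind the fast convergence: $T$ approximates $A^{-1}$ in a weaker norm. Theorem 6.1 gives, up to absolute constants, the best worst-case asymptotic cost on the generalized Krylov subspace under this property.

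Section 7 contains the upper bounds and an algorithm, and section 8 the lower bounds.

## 2. Preconditioned eigensolvers and two control methods.

We scale $B$ so that $\mu_1=1$, replace every vector $y$ by $A^{1/2}y$, and set
$$S=A^{1/2}TA^{1/2},\qquad M=A^{-1/2}BA^{-1/2},\qquad L=I-M.$$
Then $TA$ and $TB$ become $S$ and $SM$, and $A$-based norms and angles become Euclidean. Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $M$, and let $\Pi=I-x_1x_1^T$ and $\|y\|_L^2=(y,Ly)$. The Rayleigh quotient $\mu(y)=(y,My)/(y,y)$ satisfies
$$\gamma\sin^2\angle(x_1,y)\le1-\mu(y)=\frac{\|y\|_L^2}{\|y\|^2}\le\sin^2\angle(x_1,y). \tag{2.1}$$

For a unit initial vector $x$, the *generalized Krylov subspaces* of [11, 12] are
$$K_0=\operatorname{span}\{x\},\qquad K_k=K_0+S(K_{k-1}+MK_{k-1}). \tag{2.2}$$
A preconditioned eigensolver is a method whose $k$th iterate lies in $K_k$. All our lower bounds refer to this class.

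GLOBALMIN maximizes $\mu(y)$ on $K_k$. By (2.1), the sine of the angle between its iterate and $x_1$ lies between $\sin\angle(x_1,K_k)$ and $\gamma^{-1/2}\sin\angle(x_1,K_k)$. PCGNULL computes $y^{(k)}=p(SL)x$, where $p$ minimizes $\|p(SL)x\|_L$ over the set $\mathcal R_k$ of polynomials of degree at most $k$ with $p(0)=1$.

We use two classical facts about an interval $[a,b]$ with $0<a<b$.

(P1) The scaled Chebyshev polynomial $p\in\mathcal R_k$, $k\ge1$, satisfies $|p|\le\min\{1,2q(b/a)^k\}$ on $[a,b]$ and $0<p<1$ on $(0,a)$. Thus $|p|\le\tau$ on $[a,b]$ with $k=O(\sqrt{b/a}\,\log(2/\tau))$. We call $\tau\le1$ the *tolerance*.

(P2) Let $\rho$ be a finite positive measure on $[a,b]$ whose absolutely continuous part has a density that is positive almost everywhere on $[a,b]$. Then $(\min_{p\in\mathcal R_k}\int p^2d\rho)^{1/(2k)}\to q(b/a)$. This is the Erdős–Turán criterion; see [17, Chapters 3 and 4].

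We also note that $\log(1/q(t))\ge2/\sqrt t$ for $t>1$, and $\log(1/q(t))\le7/\sqrt t$ for $t\ge2$.

## 3. Model problems with random preconditioners.

The preconditioner of [12, section 6] corresponds to
$$S=Q^TDQ,$$
where $Q$ is a Haar distributed orthogonal matrix and $D$ is diagonal. We consider a sequence of such problems with $n\to\infty$. We regard $D$, $M$, and $x$ as deterministic and assume the following.

(M1) The gap condition in (1.1) holds, and $\operatorname{tr}M=o(\sqrt n)$.

(M2) The entries of $D$ lie in $[1,\kappa]$. Their empirical distribution converges weakly to a measure $\nu$ with a density bounded above and away from zero on $[1,\kappa]$.

(M3) The measures $\sum_j(x,x_j)^2\delta_{\mu_j}$ converge weakly to a measure $\omega$. It consists of a positive atom at $1$ and a density that is positive almost everywhere on $[0,1-\gamma]$.

The trace condition holds if $\mu_j=O(j^{-2/d})$ with $d\le3$, as for second-order mesh problems. In [12], the measure $\nu$ is uniform.

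Assumption (M3) is ours. Its atom keeps the initial angle away from $\pi/2$, which the Gaussian initial vectors of [12] do not do as $n\to\infty$. Its density excludes the superlinear convergence caused by isolated unwanted eigenvalues.

For an example with $B=I$, take $\lfloor n^{1/3}\rfloor$ equally spaced eigenvalues in $(0,1-\gamma]$ and let the other unwanted eigenvalues equal $1/n$. Let $(x,x_1)^2=3/4$, and spread the remaining weight evenly over the equally spaced eigenvalues.

**Lemma 3.1.** *Let $X$ be a random symmetric $d$-by-$d$ matrix, $d\ge2$, whose law is invariant under orthogonal similarities. Put $\bar X=d^{-1}\operatorname{tr}X$ and $v=d^{-1}\mathbb E\|X-\bar XI\|_F^2$. For every fixed $\Sigma\ge0$,*
$$\mathbb E\|\Sigma^{1/2}(X-\bar XI)\Sigma^{1/2}\|_F^2\le 2v(\operatorname{tr}\Sigma)^2/d.$$

*Proof.* Conditioning on the spectrum, we may assume that $X=Q^TD_0Q$ with $D_0$ fixed, diagonal, and traceless. We may also take $\Sigma$ diagonal. The off-diagonal entries of $X$ are identically distributed, so each has mean square at most $v/(d-1)$. The fourth moments of a uniform unit vector give $\mathbb EX_{11}^2=2v/(d+2)$. Both numbers are at most $2v/d$. Now sum with the weights $\Sigma_{ii}\Sigma_{jj}$. $\square$

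In sections 3–5, limits and $o(1)$ terms for random quantities are in probability as $n\to\infty$. Let $f$ be continuous on $[1,\kappa]$, let $\bar f=\int f\,d\nu$, and let $u,u'$ be bounded deterministic vectors. Lemma 3.1 with $\Sigma=M+uu^T+u'u'^T$ gives
$$\|Mf(S)M-\bar fM^2\|\to0,\qquad \|Mf(S)u-\bar fMu\|\to0,\qquad (u,f(S)u')-\bar f\,(u,u')\to0. \tag{3.1}$$
This averaging rule is familiar in free probability as (cyclic) monotone independence; cf. [7].

## 4. Global optimization on the model problems.

Put $U_j=\operatorname{span}\{x,Mx,\dots,M^jx\}$ and
$$\alpha_i^2=\min_{p\in\mathcal R_i}\int p^2\,d\nu,\qquad \beta_j=\lim_{n\to\infty}\sin\angle(x_1,U_j).$$
The limit exists by (M3), since $(x,x_1)^2\to\omega(\{1\})$ and the Gram matrix of $x,\dots,M^jx$ tends to a nonsingular moment matrix.

By (3.1), $\alpha_i$ is the limiting relative energy error after $i$ PCG steps for a linear system with the matrix $A$, when the initial error is independent of $Q$. The number $\beta_j$ is the limiting error of the Lanczos subspace for $A^{-1}B$, with exact solves.

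**Theorem 4.1.** *Under* (M1)–(M3), *for every fixed $k$ we have $\sin\angle(x_1,K_k)\to\varepsilon_k$ in probability, where*
$$\varepsilon_k^2=\alpha_k^2\beta_0^2+\sum_{i=1}^k(\alpha_{i-1}^2-\alpha_i^2)\,\beta_{k+1-i}^2. \tag{4.1}$$
*Moreover,*
$$\lim_{k\to\infty}\varepsilon_k^{1/k}=q_0:=q(\max\{\kappa,1/\gamma\}). \tag{4.2}$$

Rule (3.1) by itself gives only an upper bound. It shows that the $2^{k+1}-1$ natural generators of $K_k$ are nearly linearly dependent, but the Rayleigh–Ritz method is free to magnify their small differences. We must show that the resulting directions do not help. For this we reveal $S$ gradually and use its remaining rotational invariance, as in lower bounds for adaptive matrix-vector queries [6, 8].

*Proof.* The case $k=0$ is the definition of $\beta_0$, so let $k\ge1$. Orthonormalize $s,s^2,\dots$ in $L^2(\nu)$ to obtain $e_1,e_2,\dots$, and let $\pi_k\in\mathcal R_k$ attain $\alpha_k$. We have the orthogonal decomposition
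$$1=\pi_k+\sum_{i=1}^kc_ie_i,\qquad c_i^2=\alpha_{i-1}^2-\alpha_i^2. \tag{4.3}$$

*Step 1: the upper bound.* For $i,j\ge1$, (3.1) gives
$$S^{i-1}(SM)^jx=\bar s^{\,j-1}S^iM^jx+o(1),\qquad \bar s=\int s\,d\nu\ge1.$$
Hence $S^iM^jx$ is within $o(1)$ of $K_k$ if $i+j\le k+1$. Also $S^ix\in K_k$ for $i\le k$.

Let $z_j$ be the orthogonal projection of $x_1$ onto $U_j$. Its coefficients in the basis $x,\dots,M^jx$ stay bounded, so
$$y=\pi_k(S)z_0+\sum_{i=1}^kc_ie_i(S)z_{k+1-i}$$
is within $o(1)$ of $K_k$. By (4.3),
$$x_1-y=\pi_k(S)(x_1-z_0)+\sum_{i=1}^kc_ie_i(S)(x_1-z_{k+1-i}).$$
The last relation in (3.1) shows that $\|x_1-y\|^2\to\varepsilon_k^2$.

*Step 2: larger subspaces.* Set $Y_{-1}=\{0\}$, $Z_0=U_1$, and
$$Y_j=Z_j+SZ_j\quad(0\le j<k),\qquad Z_j=Y_{j-1}+MY_{j-1}\quad(0<j<k).$$
Finish with $Z_k=Y_{k-1}+\operatorname{span}\{x_1\}$. Then $\dim Z_j\le2\cdot4^j$.

Let $V_j$ be the orthogonal complement of $Y_{j-1}$ in $Z_j$. The subspaces $V_j$ are mutually orthogonal. Put $W_j=V_0+\dots+V_j\subset Z_j$. Induction gives
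$$Z_j=\sum_{i+l\le j}S^iV_l\quad(j\le k),\qquad K_j+MK_j\subset Z_j\quad(j<k). \tag{4.4}$$
By (2.2), $K_k\subset K_0+SZ_{k-1}$. Thus every $y\in K_k$ has the form
$$y=cx+\sum_{i=1}^ke_i(S)w_i,\qquad c\in\mathbb R,\quad w_i\in W_{k-i}. \tag{4.5}$$

*Step 3: asymptotic orthogonality.* Let $\mathcal F_j$ be the $\sigma$-field generated by the restrictions of $S$ to $Z_0,\dots,Z_j$, and let $\mathcal F_{-1}$ be trivial. It determines $Y_j$, $Z_{j+1}$, and $V_{j+1}$. We claim:

(I) Given $\mathcal F_j$, the law of $S$ is invariant under $S\mapsto O^TSO$ for all orthogonal $O$ that fix $Y_j$ pointwise.

This is true for $j=-1$. Suppose it is true for $j-1$. Given $\mathcal F_{j-1}$, the law of $S$ is then invariant under the compact group fixing $Z_j\supset Y_{j-1}$. This group acts on the observation $S|_{Z_j}$ by $S|_{Z_j}\mapsto O^TS|_{Z_j}$. Conditioning on the observation preserves invariance under its stabilizer, which is the group fixing $Y_j$. This proves (I).

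Choose an $\mathcal F_{j-1}$-measurable orthonormal basis in each $V_j$, and fix a polynomial $f$. Take basis vectors $v\in V_j$ and $v'\in V_l$ with $l<j$. Given $\mathcal F_{j-1}$, the projection of $f(S)v'$ onto $Y_{j-1}^\perp$ is rotationally invariant by (I). Therefore $\mathbb E(v,f(S)v')^2=O(1/n)$.

For $v,v'\in V_j$, apply Lemma 3.1 conditionally to the compression of $f(S)$ to $Y_{j-1}^\perp$, whose normalized trace tends to $\bar f$. In both cases,
$$(v,f(S)v')=\bar f\,(v,v')+o(1).$$

For a polynomial $w(s)=\sum_{i=0}^ks^iw_i$ with coefficients in $W_k$, write $w(S)=\sum_iS^iw_i$. The dimension of $W_k$ is bounded, and the moment matrices of $\nu$ are nonsingular. Consequently, uniformly in $w$,
$$(w(S),f(S)w(S))=\int f(s)\|w(s)\|^2d\nu+o(1)\int\|w(s)\|^2d\nu. \tag{4.6}$$

*Step 4: the position of $x_1$.* By (4.4), $x_1=u(S)$ for such a polynomial $u(s)=\sum_is^iu_i$. Taking $f=1$ in (4.6), we see that its coefficients are bounded in probability.

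Since $x_1$ is deterministic, $(x_1,f(S)x_1)\to\bar f$. Hence $\int f\,(\|u(s)\|^2-1)\,d\nu\to0$ for every polynomial $f$. Using all degrees up to $2k$, we conclude that the polynomial $\|u(s)\|^2$ tends to $1$ coefficientwise.

Its coefficient of $s^{2i}$ is $\|u_i\|^2$ plus inner products that each involve some $u_l$ with $l>i$. We obtain successively $u_k\to0,\dots,u_1\to0$. Thus
$$x_1=u_0+o(1),\qquad u_0\in W_k. \tag{4.7}$$

*Step 5: comparison with the Lanczos subspaces.* We show that
$$\operatorname{dist}(x_1,Z_j)\ge\beta_{j+1}-o(1),\qquad 0\le j<k. \tag{4.8}$$

Condition on $\mathcal F_{j-1}$ and on $\dim Y_j$. By (I), the orthogonal complement of $Z_j$ in $Y_j$ is a uniformly distributed subspace of $Z_j^\perp$. It therefore has the law of the projection onto $Z_j^\perp$ of a span of independent Gaussian vectors.

On an enlarged probability space we can thus choose $2\cdot4^j$ independent standard Gaussian vectors whose span, added to $Z_j$, contains $Y_j$. They can be chosen independent of $\mathcal F_{j-1}$ and of the vectors chosen earlier. Let $\mathcal G$ be the span of $M^ig$, where $0\le i\le k$ and $g$ runs over all these vectors. By induction, $Z_j\subset U_{j+1}+\mathcal G$ for $j<k$.

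Fix $k+1$ disjoint nondegenerate closed intervals in $[0,1-\gamma]$. By (M3), each contains at least $r$ eigenvalues of $M$, where $r=r(n)\to\infty$. In the eigenbasis of $M$, keep exactly $r$ coordinates for each interval and delete the others. This can only decrease the Gram matrix of the vectors $M^ig$.

The truncated Gram matrix has expectation at least $c'rI$ with a constant $c'>0$, because Vandermonde matrices on separated nodes have bounded inverses. Its entries have variances $O(r)$. Hence the smallest eigenvalue of the full Gram matrix tends to infinity in probability.

On the other hand, the projection of each $M^ig$ onto the deterministic subspace $U_k+\operatorname{span}\{x_1\}$ has mean square norm at most $k+2$. So every unit vector in $\mathcal G$ has a projection of size $o(1)$ onto this subspace, uniformly. It follows that
$$\operatorname{dist}(x_1,U_{j+1}+\mathcal G)\ge(1-o(1))\operatorname{dist}(x_1,U_{j+1}),$$
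which proves (4.8).

*Step 6: the lower bound.* For $y$ as in (4.5), we have $u_0-y=w(S)$ with
$$w(s)=\pi_k(s)(u_0-cx)+\sum_{i=1}^ke_i(s)\,[c_i(u_0-cx)-w_i].$$
Since $x\in W_0$, orthogonality gives
$$\int\|w(s)\|^2d\nu\ge\alpha_k^2\operatorname{dist}(u_0,U_0)^2+\sum_{i=1}^kc_i^2\operatorname{dist}(u_0,W_{k-i})^2.$$
By (4.7) and (4.8), the right-hand side is at least $\varepsilon_k^2-o(1)$. Now (4.6) and (4.7) yield $\|x_1-y\|\ge\varepsilon_k-o(1)$, uniformly in $y\in K_k$. This proves the first statement.

Finally, (P2) gives $\alpha_i^{1/i}\to q(\kappa)$. We also have
$$\frac{\beta_j^2}{1-\beta_j^2}=\frac1{\omega(\{1\})}\min_{p\in\mathcal R_j}\int_{[0,1-\gamma]}p(1-\mu)^2\,d\omega(\mu),$$
so $\beta_j^{1/j}\to q(1/\gamma)$. Formula (4.1) implies
$$\max\{\alpha_k^2\beta_0^2,\ \beta_k^2\}\le\varepsilon_k^2\le\sum_{i=0}^k\alpha_i^2\beta_{k-i}^2,$$
and (4.2) follows. $\square$

Formula (4.1) says that iteration counts add. Regard $\alpha_i^2$ and $\beta_j^2/\beta_0^2$ as the tails $\mathbb P(J_1>i)$ and $\mathbb P(J_2>j)$ of two independent positive integers. Then
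$$\varepsilon_k^2/\beta_0^2=\mathbb P(J_1+J_2-1>k).$$
Global optimization pays for the linear solve once, whereas the Lanczos method with inner PCG iterations pays for it on every step.

The limiting convergence is linear. This agrees with the suggestion in [12, section 8] that the superlinear convergence of GLOBALMIN seen there is an effect of finite size.

## 5. GLOBALMIN vs. PCGNULL.

The function
$$h(z)=\int\frac{s}{s-z}\,d\nu(s),\qquad z<1,$$
has a positive derivative. It equals $1$ at zero and, by (M2), tends to infinity as $z\uparrow1$. Define $\theta\in(0,1)$ by
$$h(\theta)=\frac1{1-\gamma}. \tag{5.1}$$
This is the usual equation for an outlier of a rank-one multiplicative perturbation; cf. [4].

**Theorem 5.1.** *Under* (M1)–(M3), *for every fixed $k$ the PCGNULL error $\|y^{(k)}\|_L$ converges in probability to a number $\iota_k$, and*
$$\lim_{k\to\infty}\iota_k^{1/k}=q(\kappa/\theta),\qquad \max\{\kappa,1/\gamma\}<\kappa/\theta<\kappa/\gamma. \tag{5.2}$$
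*With probability tending to one, $\sin\angle(x_1,y^{(k)})/\iota_k$ lies between positive constants independent of $k$. The supremum of $\kappa/\theta$ over the measures $\nu$ allowed by* (M2) *is $\kappa/\gamma$.*

*Proof.* The number $\|y^{(k)}\|_L^2$ is the minimum over $\mathcal R_k$ of the quadratic form with the moments $(x,L(SL)^jx)$, $j\le2k$.

Let $P$ be the orthogonal projector onto constants in $L^2(\nu)$, and put $L_\mu=I-\mu P$. We write $s$ for multiplication by the variable. Since $Pf(s)P=\bar fP$, expanding $L=I-M$ and using (3.1) gives
$$(x,L(SL)^jx)\to\int(1,L_\mu(sL_\mu)^j1)_{L^2(\nu)}\,d\omega(\mu).$$
These are the moments of
$$\rho=\int(1-\mu)\,\nu_\mu\,d\omega(\mu),$$
where $\nu_\mu$ is the spectral measure of $L_\mu^{1/2}sL_\mu^{1/2}$ at the function $1$.

Let $G(z)=\int(z-s)^{-1}d\nu$, and let $G_\mu$ be the same transform of $\nu_\mu$. In an orthonormal basis starting with $1$, the operator $L_\mu^{1/2}sL_\mu^{1/2}$ is obtained from $s$ by multiplying the first row and the first column by $\sqrt{1-\mu}$. The Schur complement formula gives $z-1/G_\mu=(1-\mu)(z-1/G)$, that is,
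$$G_\mu(z)=\frac{G(z)}{1-\mu+\mu zG(z)}. \tag{5.3}$$

Let $0<\mu\le1-\gamma$. Taking boundary values, we find that the absolutely continuous part of $\nu_\mu$ has the density
$$\frac{(1-\mu)\,\nu'(t)}{|1-\mu+\mu tG(t+i0)|^2},$$
which is positive for almost all $t\in[1,\kappa]$.

For $z>\kappa$, the denominator in (5.3) is positive. For $z<1$, it equals $1-\mu h(z)$. Hence the only mass of $\nu_\mu$ outside $[1,\kappa]$ is a positive atom at $h^{-1}(1/\mu)$. The map $\mu\mapsto h^{-1}(1/\mu)$ is a diffeomorphism of $(0,1-\gamma]$ onto $[\theta,1)$.

By (M3), $\rho$ is therefore supported on $[\theta,\kappa]$ and satisfies the assumption of (P2) there. Its moment matrices are nonsingular, so
$$\|y^{(k)}\|_L^2\to\iota_k^2=\min_{p\in\mathcal R_k}\int p^2d\rho.$$
The limit in (5.2) follows from (P2).

The inequalities $\kappa/(\kappa-\theta)<h(\theta)<1/(1-\theta)$ give $\gamma<\theta<\kappa\gamma$. Together with $\theta<1$, this proves the rest of (5.2). If $\nu$ tends weakly to the unit mass at $1$, then $h(z)\to1/(1-z)$, and so $\theta\to\gamma$.

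It remains to bound $\|y^{(k)}\|$ in (2.1). The vector $v=y^{(k)}-x$ is orthogonal to $S^{-1}x_1$. Thus
$$\|v\|\le(1+\kappa)\|\Pi v\|\le(1+\kappa)\gamma^{-1/2}\|v\|_L\le2(1+\kappa)\gamma^{-1/2}.$$
Also $\|y^{(k)}\|\ge|(x,S^{-1}x_1)|$, which has a positive limit by (3.1) and (M3). $\square$

*Example 5.1.* For the uniform measure used in [12], equation (5.1) reads
$$\frac{\theta}{\kappa-1}\log\frac{\kappa-\theta}{1-\theta}=\frac\gamma{1-\gamma}.$$
Hence $\kappa/\theta\ge(1-\gamma)\gamma^{-1}\log\kappa$. If $\kappa\ge2$, treating $\theta\ge1/2$ and $\theta<1/2$ separately gives $\kappa/\theta\le\max\{2\kappa,\,2\gamma^{-1}\log2\kappa\}$.

Thus, for $\gamma=1/\kappa$, the "ideal" method needs on the order of $\sqrt{\log\kappa}$ times as many steps as global optimization. Solving the scalar equation gives the following rounded effective condition numbers.

| $\kappa$ | $\gamma$ | GLOBALMIN | PCGNULL | bound $\kappa/\gamma$ |
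|---|---|---|---|---|
| 4 | 1/2 | 4 | 4.5 | 8 |
| 1000 | 1/2 | 1000 | 1000 | 2000 |
| 1000 | 0.01 | 1000 | 1031 | $10^5$ |
| 1000 | 0.001 | 1000 | 7060 | $10^6$ |

The first two rows have the parameters of [12, Figure 7.1]. For them, the two controls are hard to tell apart.

*Example 5.2.* Replace $D$ by $\kappa D^{-1}$ in the same construction. Then $\nu$ has the density $\kappa(\kappa-1)^{-1}s^{-2}$, and
$$\frac\gamma{1-\gamma}=\theta\int\frac{d\nu}{s-\theta}\ge\theta\int\frac{d\nu}s>\frac\theta2.$$
So $\kappa/\theta>(1-\gamma)\kappa/(2\gamma)$, while (4.2) is unchanged. For $\gamma=1/\kappa$, the "ideal" method now loses a factor of order $\sqrt\kappa$. For $\kappa=1000$, it needs more than twenty times as many steps per digit.

## 6. Preconditioners that are accurate in a weaker norm.

We now drop randomness and (M1)–(M3). We keep only a trace of (3.1), namely the condition
$$\|B^{1/2}(T-A^{-1})B^{1/2}\|\le\eta\mu_1. \tag{6.1}$$
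For $B=I$, it says that $T$ approximates $A^{-1}$ with relative error $\eta$ in the spectral norm. In the variables of section 2, a polar decomposition of $A^{-1/2}B^{1/2}$ turns it into
$$\|N-M\|\le\eta,\qquad N=M^{1/2}SM^{1/2}.$$
Scaling $T$ does not change $K_k$, and every $T$ can be scaled to satisfy (6.1) with $\eta=1$. A different refinement of $\kappa$, the distortion angle at $x_1$, is used in [1] to enlarge the guaranteed region of convergence.

*Example 6.1.* Divide the random preconditioner of section 3 by the mean of the entries of $D$. By Lemma 3.1, for every $n\ge2$,
$$\mathbb E\|N-M\|^2\le2\kappa(\operatorname{tr}M)^2/n.$$

*Example 6.2.* Suppose that $TAv=v$ on a nonzero coarse subspace, as for balancing two-level preconditioners. Suppose also that $(v,Bv)\le Ch_0^2\mu_1(v,Av)$ on its $A$-orthogonal complement, where $h_0$ is the coarse mesh size. The symmetric matrix $S-I$ vanishes on the coarse subspace and has norm at most $\kappa-1$. Hence (6.1) holds with $\eta=C(\kappa-1)h_0^2$.

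Let $E_k$ be the supremum of $\sin\angle(x_1,K_k)$ over problems of all sizes satisfying (1.1) and (6.1), and over initial vectors with $\angle(x_1,x)\le\pi/4$. Put
$$q_*=q_*(\kappa,\gamma,\eta)=\limsup_{k\to\infty}E_k^{1/k}.$$

**Theorem 6.1.** *Let $0<\eta\le1$.*

(a) *We have $q_*\ge q_0$, with $q_0$ from* (4.2). *For fixed $\kappa$ and $\gamma$, $q_*\to q_0$ as $\eta\to0$.*

(b) *There are absolute constants $c,C>0$ such that, for $\kappa\ge2$ and $\gamma\le1/2$,*
$$cF\le\frac1{\log(1/q_*)}\le CF,\qquad F=\frac1{\sqrt\gamma}+\sqrt\kappa\,\frac{\log(2/\eta)}{\log(1+\sqrt{\gamma/\eta})}. \tag{6.2}$$

The proof occupies the next two sections. Three cases show the range of (6.2):

- For $\eta=1$, $F$ has the familiar order $\sqrt{\kappa/\gamma}$.
- For $\eta=\gamma$, it has the order $\gamma^{-1/2}+\sqrt\kappa\log(1/\gamma)$. The logarithm cannot be removed.
- For $\eta\le\gamma^2$, it has the order $\gamma^{-1/2}+\sqrt\kappa$.

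The worst case of the "ideal" method does not improve with $\eta$. By Theorem 5.1 and Example 6.1, for every $\eta>0$ there are model problems satisfying (6.1), with probability tending to one, whose limiting PCGNULL factor is arbitrarily close to $q(\kappa/\gamma)$.

## 7. A split preconditioner.

The "ideal" method uses $TA$ and $TB$ only in one fixed linear combination. To separate them, we start from the identity
$$(A-B/\sigma)^{-1}=A^{-1}+A^{-1}B\,(\sigma I-A^{-1}B)^{-1}A^{-1}.$$
We replace $A^{-1}$ by $T$ inside the middle resolvent and apply the other inverses by inner iterations.

Using a cheap nearby matrix in an eigensolver is an old idea; see the two-grid scheme [19] and the subspace projected approximate matrix method [16, 5]. The closest bound known to us is that of Garber, Shamir, and Srebro [9] for distributed principal component analysis. In our notation, they use $\sqrt{1+\eta/\gamma}$ products with the exact matrix, up to polylogarithmic factors; see also [13] for convex minimization. Their approach, combined with inner solves, suggests the upper bound in (6.2) up to such factors. The construction below gives the exact order and stays within the class (2.2).

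Let
$$1+2\eta\le\sigma/\mu_1\le1+5\eta,\qquad (\zeta,\tau)=\begin{cases}(\gamma,\ \eta/\gamma)&\text{if }\eta\le\gamma/100,\\ (\eta,\ 1/4)&\text{otherwise.}\end{cases} \tag{7.1}$$

> **Algorithm 7.1. The split preconditioner.**
>
> **Input:** a vector $r$; routines applying $A$, $B$, and $T$, with $T$ scaled as in (6.1); an interval $[\delta_0,\kappa\delta_0]$ containing the spectrum of $TA$; the parameters (7.1).
>
> 1. Solve $Au=r$ by Chebyshev iteration with the preconditioner $T$, the interval $[\delta_0,\kappa\delta_0]$, and the tolerance $\tau\eta/7$.
> 2. Solve $(\sigma I-TB)z=u$ by Chebyshev iteration with the interval $[\zeta\sigma/6,\sigma]$ and the tolerance $\tau$.
> 3. Solve $Av=Bz$ as in step 1.
>
> Each iteration starts from zero and makes the fixed number of steps given by (P1).
>
> **Output:** $u+v$.

The algorithm stores a fixed number of vectors. It applies each of $A$, $B$, and $T$ at most
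$$\ell=O\big(\sqrt\kappa\,\log(2/\eta)+\zeta^{-1/2}\log(2/\tau)\big) \tag{7.2}$$
times, since $\tau\ge\eta/4$.

Let $\hat p$ and $p$ be the Chebyshev polynomials of steps 1 and 2. In the variables of section 2, the algorithm applies the symmetric matrix
$$R=\tilde S+\tilde SM^{1/2}\phi(N)M^{1/2}\tilde S,\qquad \tilde S=I-\hat p(S),\qquad \phi(t)=\frac{1-p(\sigma-t)}{\sigma-t}.$$
The polynomial $1-\hat p$ has no constant term, and $M^{1/2}\phi(N)M^{1/2}=M\phi(SM)$. Therefore $RL$ is a polynomial in $S$ and $SM$ of degree at most $\ell$.

**Lemma 7.1.** *Under* (1.1), (6.1), *and* (7.1), *with $0<\eta\le1$, we have $0<R\le(4/\eta)I$ and*
$$a\Pi\le L^{1/2}RL^{1/2}\le b\Pi. \tag{7.3}$$
*Here $a=1-8\tau$ and $b=1+8\tau$ if $\eta\le\gamma/100$. Otherwise $a=\gamma/(2\gamma+12\eta)$ and $b=2$.*

*Proof.* Put $J=\sigma I-N$ and $\Phi=\phi(N)=(I-p(J))J^{-1}$. Then
$$L+\eta I\le J\le L+6\eta I,\qquad J\le\sigma I. \tag{7.4}$$
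By (P1), $0<\Phi\le(2/\eta)I$. Since $\sigma\le6$, we also have $|p|\le\tau$ on $[\zeta,\sigma]$.

If $\eta>\gamma/100$, the whole spectrum of $J$ lies in $[\zeta,\sigma]$. Thus $\frac34J^{-1}\le\Phi\le\frac54J^{-1}$, and (7.4) gives
$$\frac34\,\frac{\gamma}{\gamma+6\eta}\,\Pi\le L^{1/2}\Phi L^{1/2}\le\frac54\,\Pi.$$

If $\eta\le\gamma/100$, we use (7.4) in the form
$$(I-p(J))(I-6\eta J^{-1})\le\Phi^{1/2}L\Phi^{1/2}\le I-p(J)\le(1+\tau)I.$$
At least $n-1$ eigenvalues of $J$ lie in $[\gamma,\sigma]$. Hence the $n-1$ largest eigenvalues of $\Phi^{1/2}L\Phi^{1/2}$ are at least $(1-\tau)(1-6\tau)$. The matrix $L^{1/2}\Phi L^{1/2}$ has the same eigenvalues and annihilates $x_1$, so
$$(1-7\tau)\Pi\le L^{1/2}\Phi L^{1/2}\le(1+\tau)\Pi.$$

Let $R_0=I+M^{1/2}\Phi M^{1/2}$. Then
$$L^{1/2}R_0L^{1/2}=L+M^{1/2}(L^{1/2}\Phi L^{1/2})M^{1/2}.$$
Since $L+M\Pi=\Pi$, the bounds in both cases remain true with $R_0$ in place of $\Phi$.

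Finally, $\|\tilde S-I\|\le\tau\eta/7$ gives $\|R-R_0\|\le(\tau\eta/7)(1+6/\eta)\le\tau$. As $R_0\ge I$, we get $(1-\tau)R_0\le R\le(1+\tau)R_0$. All statements follow. $\square$

**Lemma 7.2.** *Fix $\kappa,\gamma,\eta$, an integer $\ell$, and numbers $\Lambda>0$ and $0<a<b$. Suppose that every problem satisfying* (1.1) *and* (6.1) *has a symmetric matrix $R$ with $\|R\|\le\Lambda$ and* (7.3), *such that $RL$ is a polynomial of degree at most $\ell$ in $S$ and $SM$. Then $q_*\le q(b/a)^{1/\ell}$.*

*Proof.* If $\angle(x_1,x)\le\pi/4$, then $\|M^jx\|\ge1/\sqrt2$ and $\tan\angle(x_1,M^jx)\le(1-\gamma)^j$. By (P1), we can approximate $M^jx$ as closely as we wish by $((I-\hat p(S))M)^jx$ with a Chebyshev polynomial $\hat p$. So there is a $k_0$, common to all the problems, and a unit vector $y\in K_{k_0}$ with $\|y\|_L\le a/(4\Lambda)$.

Let $p_j$ be the Chebyshev polynomials for $[a,b]$. Put $H=L^{1/2}RL^{1/2}$ and $y_j=p_j(RL)y\in K_{k_0+j\ell}$. Then
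$$L^{1/2}y_j=p_j(H)L^{1/2}y,\qquad y-y_j=RL^{1/2}H^+(I-p_j(H))L^{1/2}y,$$
where $H^+$ is the pseudoinverse. Thus $\|y_j\|_L\le2q(b/a)^j$ and $\|y-y_j\|\le2\Lambda\|y\|_L/a\le1/2$. Now apply (2.1). $\square$

*Proof of the upper bound in Theorem* 6.1(b). We combine the two lemmas with (7.2).

If $\eta\le\gamma/100$, then $\zeta=\gamma$ and $q(b/a)\le8\tau$. Hence $\log(1/q(b/a))$ is at least a constant times $\log(2/\tau)$, and $\log(2/\tau)\ge\log(1+\sqrt{\gamma/\eta})$.

Otherwise, $\zeta=\eta$ and $b/a\le424\,\eta/\gamma$. Hence $\log(1/q(b/a))$ is at least a constant times $\sqrt{\gamma/\eta}$, and $\sqrt{\gamma/\eta}\ge\log(1+\sqrt{\gamma/\eta})$.

In both cases, $\ell/\log(1/q(b/a))=O(F)$. $\square$

For the sharp limit in part (a), the three iterations must overlap, as in the convolution (4.1).

*Proof of the upper bound in Theorem* 6.1(a). In this proof, constants may depend on $\kappa$ and $\gamma$. Let $\hat p_i$ be the Chebyshev polynomials for $[\delta_0,\kappa\delta_0]$, with $\hat p_0=1$, and put $\Delta_i=\hat p_{i-1}(S)-\hat p_i(S)$. Then $\|\Delta_i\|=O(q_0^i)$ and $\sum_{i\ge1}\Delta_i=I$.

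Let $p_j$ be the Chebyshev polynomials for $[\gamma,1]$, and put $\phi_j(t)=(1-p_j(1-t))/(1-t)$. Differentiation gives
$$\phi_j(1)=j\gamma^{-1/2}\tanh\big(j\log(1/q(1/\gamma))\big).$$
Together with (P1), this yields
$$M\phi_j(M)=ML^++j\gamma^{-1/2}x_1x_1^T+O(q_0^j),\qquad j\ge0. \tag{7.5}$$

For an integer $\ell\ge2$, define
$$R=I-\hat p_\ell(S)+\sum_{\substack{i,i'\ge1\\ i+i'\le\ell}}\Delta_iM^{1/2}\phi_{\ell-i-i'}(N)M^{1/2}\Delta_{i'}.$$
This matrix is symmetric and, for fixed $\ell$, uniformly bounded. The product $RL$ has degree at most $\ell$ in $S$ and $SM$.

Replacing $N$ by $M$ changes $R$ by at most $C_\ell\eta$ in norm. After this replacement, we insert (7.5) and extend the sum of the two main terms to all $i,i'\ge1$. The error is $O(\ell^2q_0^\ell)$, and the result is
$$I+ML^++\gamma^{-1/2}\big(\ell x_1x_1^T-S'x_1x_1^T-x_1x_1^TS'\big),\qquad S'=\sum_{i\ge1}i\Delta_i.$$
Multiplication by $L^{1/2}$ on both sides turns this matrix into $L+M\Pi=\Pi$.

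Thus (7.3) holds with $a=1-\tau'$ and $b=1+\tau'$, where $\tau'=C\ell^2q_0^\ell+C_\ell\eta$. When $\tau'<1$, Lemma 7.2 gives $q_*\le(\tau')^{1/\ell}$. Letting $\eta\to0$ and then $\ell\to\infty$, we obtain $\limsup_{\eta\to0}q_*\le q_0$. $\square$

The outer iteration in Lemma 7.2 uses $\mu_1$, as the "ideal" method does. For small $\eta$, it can be replaced by LOBPCG, which does not.

**Theorem 7.3.** *Assume* (1.1), (6.1), *and* (7.1), *with $0<\eta\le\gamma/100$. Run single-vector LOBPCG with Algorithm* 7.1 *as its preconditioner, and let $d_i=1-\mu(x^{(i)})/\mu_1$. If $d_0\le\eta/100$, then*
$$\sqrt{d_{i+1}}\le\Big(11\,\frac\eta\gamma+3\sqrt{d_i/\eta}\Big)\sqrt{d_i},\qquad i\ge0.$$
*In particular, the method converges, and asymptotically it uses $O(F)$ applications of $A$, $B$, and $T$ per digit.*

*Proof.* Let $y$ be the current unit iterate, and put $d=\|y\|_L^2$. Suppose that $t=\sqrt{d/\eta}\le1/10$. LOBPCG maximizes the Rayleigh quotient on a subspace containing $y$ and its preconditioned residual. This subspace contains $y'=y-R(L-dI)y$.

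Lemma 7.1 gives $\|L^{1/2}R\|\le\sqrt{b\|R\|}\le2.1/\sqrt\eta$. Therefore
$$\|y'\|_L\le(8\tau+2.1t)\sqrt d,\qquad \|y'-y\|\le2.1t+4t^2\le1/4.$$
By (2.1), $\sqrt{1-\mu(y')}\le(11\tau+3t)\sqrt d$. This factor is at most $0.41$, so the argument applies on every step. The factor tends to $11\tau\le0.11$, and (7.2) gives the cost. $\square$

The cost of finding the parameters and the initial vector is not included in this theorem. The shift, however, can be determined without $A$. The largest eigenvalue $\hat\mu$ of $TB$ is within $\eta\mu_1$ of $\mu_1$, so $\sigma=\hat\mu(1+2\eta)/(1-\eta)$ satisfies (7.1) whenever $\eta\le1/10$.

## 8. Lower bounds: A string with beads.

Take model problems with $\omega(\{1\})>1/2$. By Example 6.1, they satisfy (6.1) after scaling, with probability tending to one. Theorem 4.1 then gives $E_k\ge\varepsilon_k$ for every $k$, so $q_*\ge q_0$. This completes Theorem 6.1(a). For $\gamma\le1/2$, it also gives
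$$1/\log(1/q_*)\ge\gamma^{-1/2}/7. \tag{8.1}$$

For the second term of $F$, we use a discrete massless string on an elastic foundation, carrying widely spaced beads. Each step carries information across only one mesh point. Propagation arguments of this kind are standard in lower bounds; see [3, 14] for distributed optimization. Here the spacing of the beads controls $\eta$ and produces the factor $\log(2/\eta)$.

For $0<t<1$, let $\Gamma_m(t)=(t^{|i-j|})_{i,j=0}^m$, $m\ge1$, be the Kac–Murdock–Szegő matrix [10]. Its inverse is tridiagonal, with
$$(1-t^2)(v,\Gamma_m(t)^{-1}v)=t\sum_{j<m}(v_{j+1}-v_j)^2+(1-t)(v_0^2+v_m^2)+(1-t)^2\sum_{0<j<m}v_j^2. \tag{8.2}$$
The spectra of $\Gamma_m(t)$ and its inverse lie in $[(1-t)/(1+t),\,(1+t)/(1-t)]$.

*Proof of the lower bound in Theorem* 6.1(b). We work in the original variables. Set
$$t=\eta/6,\qquad \ell=\left\lfloor\frac{\log(1/t)}{\log(1/q(\kappa))}\right\rfloor,\qquad p=t^{1/\ell}.$$
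Since $q(\kappa)\ge q(2)>1/6$, we have $\ell\ge1$. Also $p\le q(\kappa)$ and
$$\ell\ge\tfrac1{14}\sqrt\kappa\,\log(2/\eta). \tag{8.3}$$
Define $r\in(t,1)$ by
$$\frac{(1-r)^2}r=\gamma\,\frac{(1-t)^2}t,\qquad\text{equivalently,}\qquad(1-tr)(1-t/r)=(1-\gamma)(1-t)^2. \tag{8.4}$$

Take $T=I$ and $A=\Gamma_{m\ell}(p)^{-1}$, so that $\kappa(TA)\le\kappa$. Let $B$ be diagonal, with the entry $b_j$ in position $j\ell$ and zeros elsewhere, where
$$b_0=\frac{1-tr}{1-t^2},\qquad b_j=\frac{(1-tr)(1-t/r)}{1-t^2}\quad(0<j<m),\qquad b_m=\frac{1-t/r}{1-t^2}.$$
Put $\hat B=\operatorname{diag}(b_0,\dots,b_m)$. The submatrix of $A^{-1}$ on the positions $j\ell$ is $\Gamma=\Gamma_m(t)$. So the nonzero eigenvalues of the pencil are those of $\Gamma\hat B$.

The vector $u=(r^j)_{j=0}^m$ satisfies $\hat Bu=\Gamma^{-1}u$, so $1$ is an eigenvalue. By (8.4), $1-t/r\le(1-\gamma)(1-t)$. Comparing with (8.2), we find
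$$(v,\hat Bv)\le(1-\gamma)(v,\Gamma^{-1}v)\qquad\text{whenever }v_0=0.$$
Hence $\mu_2\le1-\gamma$ and $\mu_1=1$. Condition (6.1) also holds, because
$$\|\hat B^{1/2}(I-\Gamma)\hat B^{1/2}\|\le\|\Gamma^{-1}-I\|\,\|\hat B^{1/2}\Gamma\hat B^{1/2}\|\le\frac{2t}{1-t}\le\eta.$$

The wanted eigenvector, without normalization, has the entries
$$\xi_i=\sum_{j=0}^mp^{|i-j\ell|}b_jr^j,\qquad\text{in particular}\qquad\xi_{j\ell}=r^j.$$
Since $0<b_j\le2$, these entries decay geometrically, uniformly in $m$. So there is a $k_0$, independent of $m$, such that the truncation of $\xi$ to the positions $i\le k_0$ makes an $A$-based angle of at most $\pi/4$ with $\xi$. We take this truncation as the initial vector.

The matrix $TA$ is tridiagonal and $TB$ is diagonal. Every vector in $K_k$ therefore vanishes beyond position $k_0+k$. Choose $m=\lfloor(k_0+k)/\ell\rfloor+1$. The entry $\xi_{m\ell}=r^m$ is then out of reach.

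The norm of $\xi$ is bounded, and the Euclidean and $A$-based norms are equivalent, both uniformly in $m$. Thus $E_k\ge c'r^m$ with $c'>0$ independent of $k$, and $q_*\ge r^{1/\ell}$.

By (8.4), $r^{-1/2}\le1+\sqrt{6\gamma/\eta}$, so $\log(1/r)\le5\log(1+\sqrt{\gamma/\eta})$. With (8.3), we obtain
$$\frac1{\log(1/q_*)}\ge\frac\ell{\log(1/r)}\ge\frac{\sqrt\kappa}{70}\,\frac{\log(2/\eta)}{\log(1+\sqrt{\gamma/\eta})}.$$
Together with (8.1), this proves the lower bound in (6.2). $\square$

## 9. Conclusion.

For one extreme eigenpair, with $B\ge0$ and in exact arithmetic, we have shown the following.

- On model problems with random preconditioners satisfying (M1)–(M3), the limiting error of the generalized Krylov subspace is the convolution (4.1). Its effective condition number is $\max\{\kappa,1/\gamma\}$.
- On the same problems, the "ideal" method is strictly slower, and the ratio of the iteration counts is unbounded over $\kappa$ and $\gamma$. Matching this method therefore does not establish optimality. Tests meant to separate the two controls should take $\kappa$ and $1/\gamma$ both large, and should include the distribution of Example 5.2.
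- Under (6.1), with $\kappa\ge2$ and $\gamma\le1/2$, the optimal worst-case asymptotic cost in the class (2.2) has the order (6.2). For $\eta\le\gamma/100$, LOBPCG with the split preconditioner attains this order locally.

## References

[1] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken, *A preconditioned inverse iteration with an improved convergence guarantee*, arXiv:2412.14665, 2024.

[2] M. E. Argentati, A. V. Knyazev, K. Neymeyr, E. E. Ovtchinnikov, and M. Zhou, *Convergence theory for preconditioned eigenvalue solvers in a nutshell*, Found. Comput. Math., 17 (2017), pp. 713–727.

[3] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems 28, 2015.

[4] F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math., 227 (2011), pp. 494–521.

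[5] J. H. Brandts and R. Reis da Silva, *On the subspace projected approximate matrix method*, Appl. Math., 60 (2015), pp. 421–452.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, in Proceedings of the 64th IEEE Symposium on Foundations of Computer Science, 2023.

[7] B. Collins, T. Hasebe, and N. Sakuma, *Free probability for purely discrete eigenvalues of random matrices*, J. Math. Soc. Japan, 70 (2018), pp. 1111–1150.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[9] D. Garber, O. Shamir, and N. Srebro, *Communication-efficient algorithms for distributed stochastic principal component analysis*, arXiv:1702.08169, 2017.

[10] M. Kac, W. L. Murdock, and G. Szegő, *On the eigen-values of certain Hermitian forms*, J. Rational Mech. Anal., 2 (1953), pp. 767–800.

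[11] A. V. Knyazev, *Preconditioned eigensolvers—an oxymoron?*, Electron. Trans. Numer. Anal., 7 (1998), pp. 104–123.

[12] A. V. Knyazev, *Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method*, SIAM J. Sci. Comput., 23 (2001), pp. 517–541.

[13] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, *Optimal gradient sliding and its application to optimal distributed optimization under similarity*, in Advances in Neural Information Processing Systems 35, 2022.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, in Proceedings of the 34th International Conference on Machine Learning, 2017.

[15] N. Shao and W. Chen, *Riemannian acceleration with preconditioning for symmetric eigenvalue problems*, arXiv:2309.05143, 2023.

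[16] R. Shepard, A. F. Wagner, J. L. Tilson, and M. Minkoff, *The subspace projected approximate matrix (SPAM) modification of the Davidson method*, J. Comput. Phys., 172 (2001), pp. 472–514.

[17] H. Stahl and V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, Cambridge, 1992.

[18] A. Stathopoulos, *Nearly optimal preconditioned methods for Hermitian eigenproblems under limited memory. Part I: Seeking one eigenvalue*, SIAM J. Sci. Comput., 29 (2007), pp. 481–514.

[19] J. Xu and A. Zhou, *A two-grid discretization scheme for eigenvalue problems*, Math. Comp., 70 (2001), pp. 17–25.
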